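# Braitenberg's cortex reduces to a Potts network and stores of order 𝒩/ln 𝒩 memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Potts associative networks serve as effective models of a modular cortex, yet they store far more memories than the networks of neurons they are meant to summarize. We prove a reduction that closes this gap. We take Braitenberg's cortex of $\mathcal N=N^2$ cells in $N$ modules, with about $2N$ Hebbian synapses per cell and $S\asymp\sqrt N$ densely coded features per module, and let long-range and local connections act in alternation. Each cycle leaves every module exactly in one of $S+1$ states. Uniformly over configurations with extensive activity, almost all modules follow the Potts update rule with an extra Gaussian field, up to near ties. The storage capacity has a sharp threshold, with an explicit constant, at order $\mathcal N/\ln\mathcal N$. It therefore grows almost like the number of cells, although each cell has only $2\sqrt{\mathcal N}$ synapses. No choice of long-range weights can gain more than a logarithmic factor in one-cycle retrieval.

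## 1 Introduction

Braitenberg pictured the cortex as a single associative memory, with $\mathcal N$ pyramidal cells divided into $N=\sqrt{\mathcal N}$ modules [1]. A cell listens to all the cells of its own module and to one random cell in each of the others. Both systems of synapses are Hebbian. Modules store features, and a memory is a combination of features.

O'Kane and Treves analysed such a network and concluded that it would not work [2]. Its capacity is at best of the order of the number of synapses per cell. It is also prone to a *memory glass*, in which modules hold on to features that do not belong together.

Much later work replaces each module by a Potts unit with $S$ active states [3–6]. With $c_m$ connections per unit and a fraction $a$ of active units, the Potts network stores of order $c_mS^2/[a\ln(S/a)]$ memories, which is vastly more. Naim, Boboeva, Kang and Treves [5] drew an approximate correspondence between the two models. They ended by asking how a reduced description can outperform the system it describes, and suspected a fine inhibitory regulation absent from the network of neurons. They also asked how $S$ should scale with $\mathcal N$.

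Large capacities have been obtained by building winner-take-all competition into the modules [7, 8], or by using very sparse codes [9]. Linear associative memories also perform well when a selection of the largest score is supplied from outside [10]. Fulvi Mari [11] proposed oscillatory retrieval and related a module's response to the overlaps of its input with its features, but assigned the transition probabilities of modules as part of the model. Shan, Bachschmid-Romano and Sompolinsky [12] showed in mean-field theory that pooling the inputs of redundant cells raises the capacity. Their optimum is of the order of the geometric mean of network size and in-degree, which here is $\mathcal N^{3/4}$.

Can Braitenberg's own network, with dense codes and Hebbian weights in both systems, behave as a Potts network? We prove that it can if the two systems take turns. Its capacity is

$$p_c\sim\frac{1}{2U^2a\ln S}\left[\frac1{NS^2}+\frac{\pi}{(1-f)N^2}\right]^{-1},\tag{1}$$

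where $f$ is the fraction of cells active in a feature and $U$ is any constant larger than 1, set by the length of the cycle.

At this load, the long-range input to a single cell is almost pure noise. The information lies in a vanishing overlap between the response of a whole module and one of its features. The local Hebbian dynamics amplifies the largest overlap, much as tensor power iteration does [13]. We follow this amplification with leave-one-out trajectories, a device used in [14]. We then make the estimates uniform over the configurations of the cortex, so that they hold for any number of cycles.

## 2 The multi-modular network

### 2.1 Features, memories and synapses

There are $N$ modules, indexed by $m,n$, of $N$ cells each. A cell receives a synapse from every cell of its module, itself included. It also receives one from a uniformly chosen cell in each other module, all choices being independent. We set $c_{ij}=1$ if there is a long-range synapse from $j$ to $i$, and $c_{ij}=0$ otherwise.

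Each module has $S$ features. The activities $\eta_i^k\in\{0,1\}$ of cell $i$ in feature $k$ are independent, with fixed mean $f\in(0,\frac12)$. Put

$$x_i^k=\frac{\eta_i^k-f}{\sqrt{f(1-f)}}\in\{\nu,-1/\nu\},\qquad \nu=\sqrt{(1-f)/f}.$$

For a given module, $X$ denotes the $N\times S$ matrix with rows $x_i$.

A *configuration* is a vector $\sigma\in\{0,\dots,S\}^N$. It stands for the state in which module $m$ shows feature $\sigma_m$, or is silent if $\sigma_m=0$. We write $\#\sigma$ for its number of active modules. The memories $\xi^1,\dots,\xi^p$ are random configurations with independent entries. Each entry takes each nonzero value with probability $\tilde a=a/S$, where $a\in(0,1]$ is fixed. Wiring, features and memories are independent.

For $i$ in module $m$, let $y_i^\mu=x_i^{\xi_m^\mu}$, with $x_i^0=0$. Its mean over the distribution of memories is $\bar y_i=\tilde a\sum_kx_i^k$. The weights follow the covariance rule [15]:

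$$J^{\rm short}_{ij}=\frac1N\sum_kx_i^kx_j^k,\qquad J^{\rm long}_{ij}=\frac{c_{ij}}{aN}\sum_\mu(y_i^\mu-\bar y_i)(y_j^\mu-\bar y_j).$$

Define $v_m^\mu\in\mathbb R^S$ by $v_m^{\mu,k}=\delta_{\xi_m^\mu k}-\tilde a$. Then $y_i^\mu-\bar y_i=x_i\cdot v_m^\mu$. Hence, for $i\in m$ and $j\in n\ne m$,

$$J_{ij}^{\rm long}=c_{ij}\;x_i\cdot J_{mn}x_j,\qquad J_{mn}=\frac1{aN}\sum_\mu v_m^\mu(v_n^\mu)^{\top}.\tag{2}$$

The $J_{mn}$ are the usual Potts couplings, and the Potts field on module $m$ is

$$H_m(\sigma)=\sum_{n\neq m:\,\sigma_n\ne0}J_{mn}e_{\sigma_n}\in\mathbb R^S.$$

We let $N\to\infty$ with

$$S/\sqrt N\to s\in(0,\infty),\qquad p\ln N/N^2\to\alpha\in(0,\infty).$$

### 2.2 Dynamics

For a vector $V$ indexed by the cells of a module, let $\|V\|^2=N^{-1}\sum_iV_i^2$. A cycle starts from the indicator $A\in\{0,1\}^{\mathcal N}$ of the active cells and has three parts.

1. **Long-range step.** Each cell responds in an all-or-none way: $V_i(0)=B_i=1\{h_i>0\}$, where $h_i=\sum_jJ^{\rm long}_{ij}A_j$.
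2. **Local steps.** In each module, for $t=0,\dots,2T-1$,
$$V(t+1)=\frac{[J^{\rm short}V(t)]_+}{\|[J^{\rm short}V(t)]_+\|}.\tag{3}$$
If the denominator is zero, or if $t\ge T$ and it is at most $\theta$, then $V(t+1)=0$.
3. **Output.** The cells with $V_i(2T)>0$ are the active cells for the next cycle.

Inhibition thus normalizes the activity of a module and, late in the cycle, silences it if its excitation is too weak. It knows nothing about the features. The constant $\theta<1-f$ depends only on $f$ and is fixed in Lemma 2. The duration is

$$T=\left\lfloor\frac1{\kappa U}\sqrt{\frac S{\ln N}}\right\rfloor,\qquad\kappa=\frac{\nu-1/\nu}{\sqrt{2\pi}},$$

with $U>1$ fixed. Finally, put

$$\alpha_c=\frac1{aU^2}\left(\frac1{s^2}+\frac\pi{1-f}\right)^{-1}.$$

### 2.3 Notation and tools

Write

$$\ell=\sqrt{\ln N},\qquad\gamma=S^{-1/2},\qquad\tau=\gamma\ell .$$

Then $\sqrt{S/N}\asymp\gamma$, $N^{-1/2}\asymp\gamma^2$ and $T\sim1/(\kappa U\tau)$. On $\mathbb R^S$, $|\cdot|$ is the Euclidean norm and $|\cdot|_r$ the $r$-norm. The projection $\Pi_D$ sets the coordinates in $D$ to zero. Constants $c,C$ may depend on fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $N^{-\omega(1)}$. Polynomially many such events, with uniform bounds, hold together.

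Besides the classical inequalities, we use Adamczak's form of Talagrand's inequality [16, Theorem 4]. Let $Z$ be the norm of a sum of independent centred vectors in a finite-dimensional normed space. Let $v^2$ be the largest variance of a unit linear functional of the sum, and $b$ the subexponential norm of the largest norm of a summand. Then, for $\delta\in(0,1)$ and $t>0$,

$$P\big(|Z-EZ|>\delta EZ+C_\delta(v\sqrt t+bt)\big)\le8e^{-t}.\tag{4}$$

In particular, if $v+b\le N^{-c}(EZ^2)^{1/2}$, then $Z\sim(EZ^2)^{1/2}$ w.o.p.

We also use a *counting argument*. Suppose that, for each configuration, modules fail independently under some conditioning, each with probability at most $N^{-1/\delta}$. Then the probability that some configuration has at least $\delta N$ failures is at most $(S+1)^N2^NN^{-N}\to0$.

## 3 From the multi-modular network to a Potts network

**Theorem 1.** *(a) With probability tending to one, a cycle started from any state ends exactly in a configuration. It therefore defines a map $\mathcal C$ of $\{0,\dots,S\}^N$ into itself.*

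*(b) On an extension of the probability space, each $\sigma$ has an array $g_m^k(\sigma)$ of independent standard Gaussian variables, independent of the memories, with the following property. For $q=\#\sigma/N$, set*

$$\tilde H_m^0=\sqrt{\frac{q\alpha}{a\alpha_c}},\qquad\tilde H_m^k=H_m^k(\sigma)+\sqrt{\frac{\pi q\alpha}{(1-f)\ln N}}\;g_m^k(\sigma)\quad(k\ge1).\tag{5}$$

*Fix $\delta>0$. With probability tending to one, simultaneously for all $\sigma$ with $q\geq\delta$, all but $\delta N$ modules obey the Potts rule: if one of $\tilde H_m^0,\dots,\tilde H_m^S$ exceeds all the others by $\delta$, then its index is $\mathcal C(\sigma)_m$.*

Arrays belonging to different $\sigma$ are correlated. We first study one module, and then the input it receives.

### 3.1 A module has $S+1$ outcomes

Let $u[V]=\sqrt{2/N}\,X^\top V$ be the vector of overlaps of $V$ with the features. Up to positive factors, and until the module is silenced, Eq. (3) reads

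$$V(t+1)\propto[Xu(t)]_+,\qquad u(t+1)=F(u(t)),\qquad F(u)=\frac2NX^\top[Xu]_+,$$

with $u(0)\propto u[B]$. Let $\bar F=EF$, and let $x=(x^1,\dots,x^S)$ be a generic row of $X$. Along any segment, the derivative of $\bar F$ is given by

$$\bar F'(u)=2E\big[xx^\top1\{x\cdot u>0\}\big].$$

The following lemma is proved in Appendix A.

**Lemma 1.**

*(a) W.o.p., $\|X^\top X/N-I\|_{\rm op}\le C\gamma$, and $F-\bar F$ is $C\gamma$-Lipschitz on $\mathbb R^S$.*

*(b) With $x^*$ independent of $x$ and uniform on $[-1/\nu,\nu]$,*
$$\bar F_k(u)=2u_k\,P(x\cdot\Pi_ku+u_kx^*>0).$$
*If $\frac12\le|u|\le2$ and $|u|_\infty\le\frac14$, this equals $u_k\big(1+\kappa u_k/|u|+O(|u|_3^3)\big)$.*

*(c) $\|\bar F'(u)-I\|_{\rm op}\le C|u|_\infty/|u|$.*

*(d) Let $w,w'\perp e_1$ have norms in $[\frac34,\frac32]$, with $d=|w-w'|\le\frac14$, and let $0\le r\le1$. Then*
$$|\Pi_1\bar F(w+re_1)-\bar F(w')|\le d+C(|w|_\infty+|w'|_\infty+r^2)d+Cr(r^2+|w'|_\infty).$$

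*(e) For every $\delta>0$ there is $c>0$, depending only on $f$ and $\delta$, such that $E[x\cdot u]_+^2\le1-f-c$ for all unit vectors $u$ at distance at least $\delta$ from every $e_k$.*

The quadratic term in (b) comes from the skewness of the features. It is the source of the competition among them.

**Lemma 2.** *There are $\delta_0>0$ and $\theta<1-f$, depending only on $f$, such that the following holds w.o.p. for all initial states. Let $\mathcal K_k=\{u:u_k>0,\ |\Pi_ku|\le\delta_0u_k\}$.*

*(i) If $u(T)$ lies in none of these cones, the module ends silent.*

*(ii) If $u(T)\in\mathcal K_k$, it ends silent or exactly in feature $k$.*

*(iii) If $u(t)\in\mathcal K_k$ for some $t\le T-\ln N$, it ends exactly in feature $k$.*

*Proof.* Let $w\perp e_k$. By Chebyshev's inequality, the signs of $x\cdot(e_k+w)$ and $x^k$ differ with probability $O(|w|^2)$. By Cauchy–Schwarz,

$$\tfrac12\bar F'(e_k+w)=(1-f)e_ke_k^\top+f\Pi_k+O(|w|).$$

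With Lemma 1(a), this gives

$$\tfrac12F(e_k+w)=\tfrac12F(e_k)+fw+R(w),\qquad \tfrac12F(e_k)=(1-f)e_k+O(\gamma),\tag{6}$$

where $R(0)=0$ and $R$ is $C(\gamma+\delta)$-Lipschitz on $|w|\le\delta$.

Since $f/(1-f)<1$, the map $w\mapsto\Pi_kF(e_k+w)/F_k(e_k+w)$ is a contraction of a small ball $|w|\le\delta_0$ into itself. By (6), its fixed point is

$$w_*=\frac{\Pi_kF(e_k)}{2(1-2f)}+O(\gamma^2).$$

Now $x_i\cdot\Pi_kF(e_k)=\frac2N\sum_j[x_j^k]_+\,x_i\cdot\Pi_kx_j$. The term $j=i$ is $O(S/N)$. The rest is $O(\gamma\ln N)$ w.o.p., by Hoeffding's inequality given $x_i$ and column $k$. As $|x_i|\le C/\gamma$, we get $\max_i|x_i\cdot w_*|=o(1)$. So if $u(T)\in\mathcal K_k$, every $x_i\cdot u(2T-1)$ has the sign of $x_i^k$. This proves (ii).

Next define

$$\mathcal E(u)=\frac{\|[Xu]_+\|^2}{|u|^2}=\frac{u\cdot F(u)}{2|u|^2}=\frac{E[x\cdot u]_+^2}{|u|^2}+O(\gamma).$$

For $t\ge1$ and $V(t)\neq0$, the vector $X^\top V(t)/N$ is a positive multiple of $u(t)$. Projecting it on $u(t-1)$ shows that its length is at least $\mathcal E(u(t-1))^{1/2}$. Projecting it on $u(t)$, and using $V(t)\geq 0$ and $\|V(t)\|=1$, shows that its length is at most $\mathcal E(u(t))^{1/2}$. The denominator in (3) therefore lies between $\mathcal E(u(t-1))$ and $\mathcal E(u(t))$.

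By Lemma 1(e), we can choose $\theta<1-f$ so that $\mathcal E\le\theta$ outside the cones. This gives (i). In case (iii), $\mathcal E(u(t))=1-f+o(1)$ for all $t\ge T-1$, so the module is never silenced. ∎

Parts (i) and (ii) prove Theorem 1(a).

### 3.2 A module selects its largest overlap

Let $\vartheta_i$ be independent uniform variables on $[0,1]$, independent of $X$. For $z\in\mathbb R^S$, consider the idealized response

$$B_i^z=1\{\vartheta_i<\bar B_i^z\},\qquad\bar B_i^z=\tfrac12+x_i\cdot z/\sqrt{2N}.$$

We need to compare responses built from the same $\vartheta$. Suppose $\|X\|_{\rm op}^2\le2N$. Let $B,B'$ have firing probabilities $\bar B,\bar B'\in[0,1]^N$ that do not depend on $\vartheta$ and satisfy $\|\bar B-\bar B'\|\le C\ell/\sqrt N$. Then, w.o.p. over $\vartheta$,

$$\big|u[B-B']-u[\bar B-\bar B']\big|\le C\sqrt\ell.\tag{7}$$

Indeed, $B_i-B_i'$ has variance at most $|\bar B_i-\bar B_i'|$. So the left side has second moment at most $CS\ell/\sqrt N\le C\ell$. In (4) we have $b\le C\gamma$ and $v^2\le C\sqrt S\,\|\bar B-\bar B'\|\le C\gamma\ell$, which gives (7).

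**Lemma 3.** *There is a standard Gaussian vector $g\in\mathbb R^S$, built from $X$, $\vartheta$ and auxiliary randomness, with the following property. Fix $K,\delta>0$ and a sequence $\delta_N\to0$. For every deterministic $z$ with $|z|_\infty\le K\ell$ and $|z|_4^4\le KS$, the following hold w.o.p., with bounds uniform in $z$.*

*(i) $\max_i|x_i\cdot z|=o(\sqrt N)$, $\ N^{-1}\sum_i(x_i\cdot z)^4\le CS^2$, and $|u[B^z]-z-g|_\infty=o(1)$.*

*(ii) Suppose $|g|_\infty\le K\ell$ and one of the numbers*
$$U\ell\sqrt{1+|z|^2/S},\quad z_1+g_1,\ \dots,\ z_S+g_S,$$
*indexed by $0,\dots,S$, exceeds all the others by $\delta\ell$. Then every $B$ with $|u[B]-u[B^z]|\le\delta_N\ell$ leads to the state with that index.*

*Proof.* **The initial state.** Since $|z|^2\le CS$, the first two claims in (i) follow from Hoeffding's inequality, the second after truncation.

Given $\vartheta$, the coordinates of $u[B^0]$ are independent, centred, rescaled binomial variables. Their variance is $1+O(N^{-1/3})$ w.o.p. Let $g_k$ be their Gaussian quantile transforms, randomized at atoms. Cramér's moderate deviation theorem [17, XVI.7] gives $|u[B^0]-g|_\infty=o(1)$ w.o.p.

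The coordinate $u_k[B^z-B^0]$ is a sum over cells of independent terms of size $O(N^{-1/2})$. It has mean $z_k+o(1)$ and variance $O(\gamma)$. Bernstein's inequality completes (i).

Now put $u(0)=u[B]/\sqrt{S+|z|^2}$. For each set $D$ of one or two indices, put

$$u^D(0)=\Pi_Du[B^{\Pi_Dz}]\big/\sqrt{S+|z|^2}.$$

By (i), Gaussian concentration, (7) and Lemma 1(a),

$$|u(0)|=1+o(1),\quad|u(0)|_\infty\le C\tau,\quad|u(0)|_4^2\le C\gamma,\quad|u^D(0)-\Pi_Du(0)|=o(\tau).$$

In these units, the number with index 0 in (ii) is $U\tau\sim1/(\kappa T)$.

Obtain $u^D(t+1)$ from $\Pi_DF(u^D(t))$ by clipping each coordinate to $[-M\tau,M\tau]$. The constant $M$ is chosen last. This orbit does not depend on the columns of $X$ in $D$. So Hoeffding's inequality gives, w.o.p., for all $k\in D$ and $t\le T$,

$$|F_k(u^D(t))|\le C\ell^{3/2}N^{-1/2}|u^D(t)|=o(\tau^2)|u^D(t)|.$$

Also $\bar F_k(u^D)=0$. Whenever $|u^D(t)|\le2$, Lemma 1(a) therefore gives, for every $u$,

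$$|F_k(u)-\bar F_k(u)|\le o(\tau^2)+C\gamma|u-u^D(t)|.\tag{8}$$

The rest of the proof is deterministic.

**Early phase.** Suppose $t_0\le T$ and $\kappa t_0\max_ku_k(0)\le1-c$. We claim that, uniformly in $k$ and $t\le t_0$,

$$|u(t)|=1+o(1),\qquad u_k(t)=\frac{u_k(0)}{1-\kappa tu_k(0)}+o(\tau).\tag{9}$$

Take $M$ so large that these fractions are at most $(M-1)\tau$ in absolute value. Assume inductively that $|u|_\infty\le M\tau$ up to time $t$.

Let $\Delta=|u-u(0)|$. Then $|u|_4^2\le C\gamma+C\tau\Delta$, and $|u|_3^3\le|u||u|_4^2$. By Lemma 1(a,b), $\Delta$ grows by at most $C\gamma+C\tau\Delta$ per step. Hence $\Delta\le C/\ell$ and $|u|_3^3\le C\gamma$.

Let $d=|\Pi_ku-u^{\{k\}}|$. Clipping is 1-Lipschitz and fixes $\Pi_ku$ up to time $t$. By Lemma 1(a,c), $d$ grows by at most $C\tau(d+\tau)$ per step, so $d\le C\tau$. Equation (8) and Lemma 1(b) now give

$$u_k(t+1)=u_k(t)+\kappa u_k(t)^2+o(\tau^2).$$

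The fractions in (9) satisfy the same recursion with error $O(\tau^3)$. Gronwall's inequality over $O(1/\tau)$ steps proves (9) at time $t+1$ and closes the induction.

The same argument applies to the orbit of $\Pi_1F$ from $u^{\{1\}}(0)$, with $u^{\{1,k\}}$ in place of $u^{\{k\}}$. In the corresponding time range, $u^{\{1\}}$ is therefore never clipped and satisfies the analogue of (9).

If index 0 wins, (9) holds up to $T$. Then $u(T)$ lies in no cone, and Lemma 2(i) finishes the proof.

**Middle phase.** Otherwise call the winning index 1. Write $u=re_1+w$ with $w\perp e_1$, and set $w'=u^{\{1\}}$, $d=|w-w'|$ and $t_*=1/(\kappa r(0))$. The assumed margin gives $r(0)\asymp\tau$ and, for a constant $\delta'>0$,

$$T\ge(1+2\delta')t_*,\qquad\max_{k\ne1}u_k(0)\le(1-2\delta')r(0).$$

Up to time $(1+\delta')t_*$, we thus have $|w'|=1+o(1)$ and $|w'|_\infty\le C\tau$. Lemma 1(a,d) gives

$$d(t+1)-d\le C(|w|_\infty+\tau+r^2)d+Cr(r^2+\tau).\tag{10}$$

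We choose a small constant $c_0$, then a large constant $L$, and then $M$. The constants in (10) and below do not depend on these three.

Up to $t_1=\lfloor(1-1/L)t_*\rfloor$, Eq. (9) applies to $u$. It gives $|w|_\infty\le C\tau$, $\sum_{t<t_1}r(t)\le C\ln L$ and $r(t_1)\ge cL\tau$. By (10), $d(t_1)\le C\tau\ln L\le c_0r(t_1)$.

Suppose now that $d\le c_0r$ and $cL\tau\le r\le\gamma^{1/3}$. Since $|w|_\infty\le C\tau+d$, Eqs. (8), (10) and Lemma 1(b) give

$$d(t+1)-d\le C\big(c_0^2+L^{-1}+o(1)\big)r^2,$$

$$r(t+1)-r=\big(\kappa+O(c_0+L^{-1})+o(1)\big)r^2 .$$

So the inequality $d\le c_0r$ persists, and $1/r$ falls by at least $\kappa/2$ per step. Within $C/(L\tau)\le\delta't_*$ further steps, $r$ exceeds $\gamma^{1/3}$.

**Late phase.** Put $\lambda=r/|w|$ and $\omega=|w|_\infty/|w|$. At this point $\lambda\ge\gamma^{1/3}/2$ and $\omega\le2c_0\lambda$. Let $\Phi$ be the Gaussian distribution function. By Lemma 1(b) and the Berry–Esseen theorem, $\bar F$ multiplies $r$ by $2E\Phi(\lambda x^*)+O(\omega)$. It multiplies each coordinate of $w$ by $2E\Phi(\lambda x^1)+O(\omega)$.

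The function $\Phi-\frac12$ is odd, and concave on $[0,\infty)$. Since $\nu>1$ and $f\nu=(1-f)/\nu$, it follows that

$$f\le2E\Phi(\lambda x^1)\le1,\qquad 2E\Phi(\lambda x^*)\ge1+c\min(\lambda,1).$$

While $\lambda\le1/\delta_0$, Lemma 1(a) therefore gives

$$\lambda(t+1)\ge\lambda(1+c\lambda-C\omega)-C\gamma,\qquad\omega(t+1)\le\omega(1+C\omega)+C\gamma.$$

Here $\gamma=o(\lambda^2)$. For small $c_0$, the inequality $\omega\le2c_0\lambda$ persists, and $\lambda$ gains at least $c\lambda^2/2$ per step. After $O(\gamma^{-1/3})=o(t_*)$ steps, $u$ enters $\mathcal K_1$. This happens before time $T-\ln N$, so Lemma 2(iii) applies. ∎

### 3.3 What the long-range synapses transmit

Let $J$ be the $NS\times NS$ matrix with blocks $J_{mn}$ and zero diagonal blocks. The next lemma concerns the memories alone and is proved in Appendix B.

**Lemma 4.** *Fix $\varepsilon,\delta\in(0,1]$. The following hold with probability tending to one.*

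*(a) For all $m\neq n$, $\|J_{mn}\|_F\sim\sqrt p/N$ and $\|J_{mn}\|_{\rm op}\le C\gamma\sqrt p/N$. Moreover $\|J\|_{\rm op}=o(\sqrt S)$.*

*(b) For every $\sigma$ with $\#\sigma\le\varepsilon N$ and every set $\mathcal M$ of at most $\varepsilon N$ modules,*
$$\sum_{m\in\mathcal M}|H_m(\sigma)|_\infty\le C\varepsilon^{3/2}N,$$
*with $C$ independent of $\varepsilon$.*

*(c) For every $\sigma$ with $q=\#\sigma/N\ge\delta$, all but $o(N)$ modules satisfy*
$$|H_m|^2\sim\frac{q\alpha S}{s^2\ell^2},\qquad|H_m|_4^4\le\frac{CS}{\ell^4}.$$

Given features and memories, the inputs $h_i$ evoked by a configuration $\sigma$ are independent, because the cells are wired independently. Define

$$\Sigma_m^2=\sum_{n\ne m:\,\sigma_n\ne0}\|J_{mn}\|_F^2\sim\frac{q\alpha N}{\ell^2}.$$

**Lemma 5.** *With probability tending to one, the features and memories are such that the following holds for every $\sigma$ with $q\ge\delta$ and every cell $i\in m$. Over the wiring, $h_i$ is a sum of independent terms, one per module, each of variance at most $Cp/N^2$. Its mean and variance are*

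$$\sqrt{f(1-f)}\;x_i\cdot(H_m+E_m)\qquad\text{and}\qquad f\Sigma_m^2(1+\gamma Z_i),$$

*where $\sum_m|E_m|^2=o(N)$, $|Z_i|\le C\ln^2N$ and $N^{-1}\sum_{i\in m}Z_i^4\le C$. Its distribution function is within $CN^{-1/2}$ of the Gaussian one with these moments.*

*Proof.* A module $n$ showing feature $l$ contributes $\eta_j^l\,(y\cdot x_j)$, where $y=J_{mn}^\top x_i$ and $j$ is uniform in $n$. By (6),

$$N^{-1}\sum_j\eta_j^lx_j=F(e_l)/(2\nu)=\sqrt{f(1-f)}\,e_l+O(\gamma).$$

This gives the mean, with $\sum_m|E_m|^2\le C\|J\|_{\rm op}^2N\gamma^2=o(N)$.

Condition on memories satisfying Lemma 4(a). Then $\|J_{mn}J_{mn}^\top\|_F\le C\gamma\|J_{mn}\|_F^2$. By the Hanson–Wright inequality,

$$|y|^2=\|J_{mn}\|_F^2(1+\gamma Z_{in}),$$

where the $Z_{in}$ have uniformly exponential tails and are independent over $i$. So w.o.p. $|Z_{in}|\le\ln^2N$ and $N^{-1}\sum_iZ_{in}^4\le C$. Hoeffding's inequality also gives $|y|_\infty\le C\gamma|y|\ln N$.

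The vector $y$ is independent of the features of module $n$, and $E[\eta^l(y\cdot x)^2]=f|y|^2+(1-2f)y_l^2$. Truncate at $|y\cdot x_j|\le|y|\ln N$ and apply Hoeffding's inequality. W.o.p.,

$$\frac1N\sum_j\eta_j^l(y\cdot x_j)^2=f|y|^2(1+O(\gamma)),\qquad\frac1N\sum_j|y\cdot x_j|^3\le C|y|^3 .$$

The squared mean of the contribution is $O(y_l^2+\gamma^2|y|^2)=o(\gamma)|y|^2$.

These estimates involve only polynomially many triples $(i,n,l)$, so they hold for all $\sigma$ at once. Sum the variances over $n$. Then $|Z_i|$ is bounded by a constant times a weighted average of the $1+|Z_{in}|$, and its bounds follow by convexity. The Berry–Esseen theorem gives the last claim. ∎

### 3.4 Proof of Theorem 1(b)

Fix $\sigma$, and let $\bar B_i$ be the probability that $h_i>0$, given features and memories. Draw $\vartheta_i$ uniformly from $[0,\bar B_i)$ if $B_i=1$, and from $[\bar B_i,1]$ otherwise. The $\vartheta_i$ are then independent uniform variables, independent of features and memories, and $B_i=1\{\vartheta_i<\bar B_i\}$.

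Let $g_m(\sigma)$ be the vector of Lemma 3 for module $m$. These vectors are independent of each other and of the memories. Put

$$z_m=\sqrt{\frac{(1-f)N}{\pi}}\;\frac{H_m}{\Sigma_m}=(1+o(1))\,\ell\sqrt{\frac{1-f}{\pi q\alpha}}\;H_m .\tag{11}$$

The vector $z_m$ depends only on the memories and on $\sigma$. This is what will make the failures of different modules independent.

Take $K$ large and discard modules in three rounds.

*First round.* Discard the modules that violate Lemma 4(c) or the hypotheses of Lemma 3 on $z_m$, and those for which $|E_m|$ is not $o(1)$. By Lemma 4(b) with $\varepsilon=1$, Lemma 4(c) and Lemma 5, they number at most $\delta N/3$ for every $\sigma$.

*Second round.* Discard the modules for which the event of Lemma 3 fails for $z_m$, or $|g_m|_\infty>K\ell$. Given the memories, these failures are independent, each with probability at most $3SN^{-K^2/2}$. By the counting argument, they number at most $\delta N/3$ for every $\sigma$.

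In a remaining module, let $t_i=x_i\cdot z_m/\sqrt{2N}$. Lemma 5 gives

$$\bar B_i=\Phi\!\left(\frac{\sqrt{2\pi}\,t_i}{\sqrt{1+\gamma Z_i}}\right)+O\!\left(\frac{|x_i\cdot E_m|}{\Sigma_m}+\frac1{\sqrt N}\right).$$

The first term is $\frac12+t_i+O(\gamma|t_iZ_i|+t_i^2)$. By Lemma 3(i), $N^{-1}\sum_it_i^4\le C\gamma^4$. Hence

$$\|\bar B-\bar B^{z_m}\|=o(\ell/\sqrt N),\qquad |u[\bar B-\bar B^{z_m}]|=o(\ell).$$

*Third round.* Discard the modules for which (7) fails for the pair $B,B^{z_m}$. Given features and memories, these failures are independent. The counting argument again bounds their number by $\delta N/3$.

Call the remaining modules *good*. They satisfy $|u[B]-u[B^{z_m}]|=o(\ell)$, at a deterministic rate that we take as $\delta_N$ in Lemma 3. So Lemma 3(ii) applies to their true response. Divide its $S+1$ numbers by the factor in (11). Those with index $k\ge1$ become $\tilde H_m^k+o(1)$. By Lemma 4(c), the one with index 0 becomes

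$$U\sqrt{\frac{\pi q\alpha}{1-f}+\frac{q\alpha}{s^2}}+o(1)=\tilde H_m^0+o(1).$$

This proves the theorem. ∎

We record one consequence. Since $u[\bar B^{z_m}]=u[\frac12\mathbf 1]+z_m+O(1)$, a good module satisfies

$$\big|g_m(\sigma)-u[B-\bar B+\tfrac12\mathbf 1]\big|_\infty=o(\ell).\tag{12}$$

## 4 Storage capacity of the multi-modular network

Let $\mathcal B_\varepsilon$ be the set of configurations that differ from $\xi^1$ in at most $\varepsilon N$ modules.

**Theorem 2.** *For every sufficiently small fixed $\varepsilon>0$, the following hold with probability tending to one.*

*(a) If $\alpha<\alpha_c$, then $\mathcal C(\mathcal B_\varepsilon)\subset\mathcal B_\varepsilon$. A trajectory that enters $\mathcal B_\varepsilon$ stays there forever.*

*(b) If $\alpha>\alpha_c$, then $\#\mathcal C(\sigma)\le\varepsilon N$ for every $\sigma\in\mathcal B_\varepsilon$. The memory is lost in one cycle.*

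*(c) Let a cue $\sigma$ be chosen using only $\xi^1$ and independent randomness. Suppose it has $(q+o(1))N$ active modules, with $q>0$, of which $(\rho+o(1))aN$ agree with $\xi^1$. If $\rho^2>q\alpha/(a\alpha_c)$, then $\mathcal C(\sigma)$ differs from $\xi^1$ in $o(N)$ modules. If $\rho^2<q\alpha/(a\alpha_c)$, then $\#\mathcal C(\sigma)=o(N)$.*

By symmetry and Markov's inequality, the conclusions hold for all but $o(p)$ memories. As $\ln N\sim2\ln S$, the threshold $\alpha_c$ is that of Eq. (1).

A fragment of a memory has $q=\rho a$, so it is completed when $\rho>\alpha/\alpha_c$. A random combination of features has $\rho=0$ and is erased, whereas in a memory glass it would persist.

### 4.1 Retrieval from a cue

We prove (c). Let

$$O_\mu(\sigma)=\sum_{n:\,\sigma_n\ne0}v_n^{\mu,\sigma_n},$$

and let $O_{\mu m}$ be the same sum without the term $n=m$. Then

$$H_m=\frac1{aN}\sum_\mu v_m^\mu O_{\mu m}.\tag{13}$$

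The term $\mu=1$ contributes $\rho\,\delta_{k\xi_m^1}+o(1)$ to $H_m^k$. Let $W_m^k$ be the rest of $\tilde H_m^k$, including its Gaussian part.

Condition on $\sigma$ and on the memories outside module $m$. W.o.p., $|O_{\mu m}|\le2N/S$ for all $\mu\ge2$. Also $\sum_{\mu\geq2}O_{\mu m}^2\le(1+o(1))p\tilde aqN$, by Eq. (15) of Appendix B. So the terms $\mu\ge2$ in a coordinate of (13) are independent, centred and $O(1/S)$. Their total variance is at most $(1+o(1))q\alpha/(s^2\ell^2)$.

Put $\Gamma=\tilde H_m^0/U$. For $|\lambda|\le C\ell^2$, it follows that

$$Ee^{\lambda W_m^k}\le\exp\big((1+o(1))\lambda^2\Gamma^2/2\ell^2\big).$$

Hence $P(|W_m^k|>t)\le N^{-t^2/2\Gamma^2+o(1)}$ for fixed $t>0$.

Choose a constant $\Gamma'$ with $\Gamma<\Gamma'<U\Gamma$. Since $S=N^{1/2+o(1)}$, Markov's inequality shows that all but $o(N)$ modules have $\max_k|W_m^k|\le\Gamma'$ and, if $\xi_m^1\ne0$, also $W_m^{\xi_m^1}=o(1)$.

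In these modules the winner in (5) is $\xi_m^1$ if $\rho>U\Gamma$, and 0 if $\rho<U\Gamma$. It wins by a fixed margin. Theorem 1, with $\delta$ arbitrarily small, proves (c).

### 4.2 Stability and loss of a memory

We prove (a) and (b). For $\sigma=\xi^1$ we have $q=a$ and $\rho=1$. By Section 4.1, in all but $o(N)$ modules the winner is $\xi^1_m$ if $\alpha<\alpha_c$, and 0 if $\alpha>\alpha_c$. Its margin is at least some $\delta_1>0$ that does not depend on $\varepsilon$.

Fix $\delta_2>0$ much smaller than $\delta_1$. We show that, for small $\varepsilon$, replacing $\xi^1$ by any $\sigma\in\mathcal B_\varepsilon$ changes the fields (5) by $O(\delta_2)$ in most modules. Apply Theorem 1 with $\delta=\varepsilon/8$.

*The Potts fields.* We have $H(\sigma)-H(\xi^1)=H(\sigma')-H(\sigma'')$, where $\sigma'$ and $\sigma''$ each have at most $\varepsilon N$ active modules. Suppose this difference exceeded $\delta_2$ in sup norm in $\lceil\varepsilon N/4\rceil$ modules. Lemma 4(b) would give $\delta_2\varepsilon/4\le2C\varepsilon^{3/2}$, which is false for small $\varepsilon$.

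*The Gaussian fields.* Condition on features and memories. Consider a module with $|H_m+E_m|\le\sqrt S$ for both configurations. This includes every module that is good for both. The variables $D_i=B_i(\sigma)-B_i(\xi^1)$ are independent.

If $D_i\ne0$, then either

$$|h_i(\xi^1)|\le\varepsilon^{1/3}\sqrt{p/N}\qquad\text{or}\qquad|h_i(\sigma)-h_i(\xi^1)|\ge\varepsilon^{1/3}\sqrt{p/N}.$$

By Lemma 5, the first event has probability at most $C\varepsilon^{1/3}$. The difference in the second has variance at most $C\varepsilon p/N$. Its squared mean, averaged over $i$, is $O(S)=o(p/N)$. Chebyshev's inequality gives

$$N^{-1}\sum_{i\in m}P(D_i\ne0)\le C\varepsilon^{1/3}.$$

By Bernstein's inequality, for small $\varepsilon$,

$$P\big(|u[D-ED]|_\infty>\delta_2\ell\big)\le2SN^{-c\delta_2^2\varepsilon^{-1/3}}\le N^{-8}.$$

These events are independent over modules, and $|\mathcal B_\varepsilon|\le2^NS^{\varepsilon N}$. The probability that some $\sigma\in\mathcal B_\varepsilon$ has at least $\varepsilon N/4$ of them is at most $4^NS^{\varepsilon N}N^{-2\varepsilon N}\to0$. In every other module that is good for both configurations, (12) gives $|g_m(\sigma)-g_m(\xi^1)|_\infty\le2\delta_2\ell$.

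*The coefficients.* The value of $q$ changes by at most $\varepsilon$, and $|g_m(\xi^1)|_\infty\le2\ell$ in all but $o(N)$ modules. The resulting change in (5) is $O(\varepsilon)$.

Outside at most $\frac34\varepsilon N+o(N)$ modules, the winner is therefore the same for $\sigma$ as for $\xi^1$, with margin at least $\delta_1/2$. By Theorem 1, it equals $\mathcal C(\sigma)_m$. ∎

### 4.3 Other learning rules

**Proposition 3.** *Keep the wiring, the features and the dynamics, but let $p$ be arbitrary and let the long-range weights be chosen in any way. Cue each memory with its first $\lfloor N/2\rfloor$ modules. Suppose that, with probability bounded away from zero, one cycle recovers in total at least $cpN$ features in the other modules. Then $p=O(\mathcal N)$.*

*If the weights take values in a fixed finite set, then $p=O(\mathcal N/\ln\mathcal N)$, for any prescribed number of cycles.*

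*Proof.* Condition on wiring, features and cues. A fixed list of $p$ outputs guesses at least $cpN$ hidden features with probability at most $2^{pN}S^{-cpN}$. If the possible weights produce $Q$ different lists, we must therefore have $\ln Q\ge c'pN\ln N$.

A threshold cell with fewer than $N$ inputs responds to $p$ given cues in at most $(p+1)^N$ ways [18]. Thus $\ln Q\le N^3\ln(p+1)$, which forces $p=O(N^2)$. With finitely many weight values, $\ln Q\le CN^3$. ∎

## 5 Discussion

### 5.1 The storage capacity parameters

The two terms in Eq. (1) compare two resources of a module: its $NS^2$ Potts couplings and its $N^2$ long-range synapses. Naim et al. required the first not to exceed the second [5]. In our formula their reciprocals add, with the weight $\pi/(1-f)$ on the second.

For small $s$, the capacity has the Potts form $NS^2/(2U^2a\ln S)$. For large $s$, it saturates at a value set by the synapses. The crossover lies at $S\asymp\mathcal N^{1/4}$, the scaling that [5] considered plausible on other grounds.

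A memory carries about $aN\log_2S$ bits. As $s\to\infty$ and $U\to1$, the load at capacity therefore approaches $(1-f)/(2\pi\ln2)\approx0.23\,(1-f)$ bits per long-range synapse.

### 5.2 Where the Potts model comes from

Each ingredient of the Potts model now has a counterpart in the neurons.

- By Eq. (2), the subtraction of $a/S$ in the couplings is the covariance rule with each cell centred on *its own* mean activity. This supplies the fine regulation sought in [5].
- The winner-take-all rule comes from rectification acting on skewed features.
- The threshold of the quiescent state is inversely proportional to the duration of the local phase.
- The feedback term $w$ of [5] disappears, because the long-range step overwrites the previous state of each module.

### 5.3 Scope

Our theorems do not contradict [2], which concerns equilibrium states with both systems of synapses acting together. We have not shown that alternation is necessary.

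Retrieval is exact, cell by cell, in all but a small fraction of modules. Typical spurious combinations are erased, but exceptional spurious states are not excluded. We do not describe the evolution of configurations with $o(N)$ active modules.

Finally, the results are asymptotic, and some error terms decay only logarithmically or more slowly. Finite sizes and correlated memories need separate study.

## Appendix A. Calculation of the mean local map

We prove Lemma 1.

**(a)** For a unit vector $y$, let

$$Z_y=\sup_u\Big|\frac1N\sum_i(x_i\cdot y)^21\{x_i\cdot u>0\}-E\big[(x\cdot y)^21\{x\cdot u>0\}\big]\Big|.$$

These half-spaces have VC dimension at most $S$, and the envelope $(x\cdot y)^2$ has bounded second moment. The entropy integral bound [19, Theorems 2.6.4 and 2.14.1] gives $EZ_y\le C\sqrt{S/N}$.

Apply (4) with $v\le CN^{-1/2}$, $b\le C\ln N/N$ and $t=CS$. Then take a union bound over a $\frac14$-net of at most $9^S$ vectors $y$. W.o.p.,

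$$\sup_u\Big\|\frac2N\sum_ix_ix_i^\top1\{x_i\cdot u>0\}-\bar F'(u)\Big\|_{\rm op}\le C\gamma.$$

Integration along segments gives the Lipschitz bound. The same argument without indicators bounds $X^\top X/N-I$.

**(b)** For absolutely continuous $G$, a direct computation gives $E[x^kG(x^k)]=EG'(x^*)$. This is the zero-bias identity [20], and it proves the first formula. By Berry–Esseen, the probability in that formula is

$$E\Phi(u_kx^*/|\Pi_ku|)+O(|u|_3^3).$$

Now use $\Phi(t)=\frac12+t/\sqrt{2\pi}+O(|t|^3)$ and $Ex^*=(\nu-1/\nu)/2$.

**(c)** We first prove a weighted Berry–Esseen bound. Let $g$ be a standard Gaussian vector, $|u|=1$ and $b^2+|y|^2=1$. Then

$$\sup_t\Big|E\big[(b+x\cdot y)^21\{x\cdot u\le t\}\big]-E\big[(b+g\cdot y)^21\{g\cdot u\le t\}\big]\Big|\le C|u|_\infty.\tag{14}$$

Both expectations are distribution functions in $t$, and the second has a bounded density. Let $\psi(t)=\ln Ee^{itx^1}$ near 0. For $|t|\le c/|u|_\infty$, the first has characteristic function

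$$e^{\sum_k\psi(tu_k)}\Big[\Big(b-i\sum_ky_k\psi'(tu_k)\Big)^2-\sum_ky_k^2\psi''(tu_k)\Big].$$

The second has the same form, with $\psi$ replaced by $-t^2/2$. The function $\psi(t)+t^2/2$ and its first two derivatives are $O(|t|^3)$, $O(t^2)$ and $O(|t|)$. Also $\sum_k|y_k|u_k^2\le|u|_\infty$. The two characteristic functions therefore differ by at most

$$C|u|_\infty(|t|+|t|^5)e^{-t^2/4}.$$

Esseen's smoothing inequality [17, XVI.3] gives (14). Taking $b=0$ and $t=0$, and using Gaussian symmetry, proves (c).

**(d)** Let $y\perp e_1$ be a unit vector, and let $w''$ lie between $w$ and $w'$. Condition on $x^1$ and apply (14):

$$y\cdot\bar F'(w''+re_1)y=EQ(rx^1)+O(|w''|_\infty),$$

where $Q(t)=2E[(g\cdot y)^21\{g\cdot w''>-t\}]$. Since $Q(0)=1$, $Q''$ is bounded and $Ex^1=0$, we have $EQ(rx^1)=1+O(r^2)$. Integrating along the segment,

$$\big|\Pi_1\bar F(w+re_1)-\Pi_1\bar F(w'+re_1)\big|\le d+C(|w|_\infty+|w'|_\infty+r^2)d.$$

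Next,

$$y\cdot\big(\bar F(w'+re_1)-\bar F(w')\big)=E\big[(x\cdot y)\,\Delta(x\cdot w')\big],$$

where $\Delta(t)=2E[t+rx^1]_+-2[t]_+$. This function is 2-Lipschitz and supported on $|t|\le\nu r$, so its height and total variation are $O(r)$.

By polarization, (14) also holds with the weight $x\cdot y$. Replacing $x$ by $g$ thus costs $O(r|w'|_\infty)$. The Gaussian expectation is $O(r^3)$, because $E[g\cdot y\mid g\cdot w']$ is linear in $g\cdot w'$. Since $\bar F_1(w')=0$, this proves (d).

**(e)** Let $G(t)=t|t|$ and $\Lambda(t)=E[G(t+x^1)-G(t-x^1)]$. The function $\Lambda$ is even, vanishes for $t\ge\nu$, and has $\Lambda(0)=2(1-2f)$. For $0<t<\nu$,

$$\Lambda'(t)=4\big[f\min(\nu,t)-(1-f)\min(1/\nu,t)\big]<0.$$

Pass from $x\cdot u$ to $-x\cdot u$ by changing one sign at a time. For $|u|=1$, this gives

$$E[x\cdot u]_+^2=\frac12+\frac14\sum_{k:\,u_k\neq0}u_k|u_k|\,E\Lambda(R_k/u_k),\qquad R_k=\sum_{l>k}u_lx^l-\sum_{l<k}u_lx^l .$$

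Suppose $u$ is at distance at least $\delta$ from every $e_k$. If $u_k>0$, then $ER_k^2=1-u_k^2\ge\delta^2/2$, and $ER_k^4\le C(ER_k^2)^2$. By the Paley–Zygmund inequality, $|R_k/u_k|\ge\delta/2$ with probability bounded below. Hence $E\Lambda(R_k/u_k)\le\Lambda(0)-4c$, for some $c\in(0,\Lambda(0)/4)$ depending only on $f$ and $\delta$.

The terms with $u_k<0$ are nonpositive. Therefore $E[x\cdot u]_+^2\le\frac12+\Lambda(0)/4-c=1-f-c$. ∎

## Appendix B. Signal and noise in the Potts fields

We prove Lemma 4, starting with two facts about overlaps.

Let $v^\mu\in\mathbb R^{NS}$ collect the $v_m^\mu$. Then $|v^\mu|^2\le N$, and its covariance is block diagonal with blocks $\tilde aI-\tilde a^2\mathbf 1\mathbf 1^\top$. By the matrix Bernstein inequality [21], $\sum_\mu v^\mu(v^\mu)^\top$ is w.o.p. within $C\sqrt{pN/S}\ln N=o(p/S)$ of its mean. Hence, for all $\sigma$,

$$\Big\|\sum_\mu v^\mu(v^\mu)^\top\Big\|_{\rm op}\le2p\tilde a,\qquad\sum_\mu O_\mu(\sigma)^2=(1+o(1))\,p\tilde a\,\#\sigma.\tag{15}$$

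W.o.p., any two memories share at most $2N/S$ features. Let $n_\mu=O_\mu+\tilde a\#\sigma$ be the number of features shared by $\sigma$ and $\xi^\mu$. For a set $R$ of at most $\ln^3N$ memories, Bonferroni's inequality gives $\sum_{\mu\in R}n_\mu\le\#\sigma+|R|^2N/S$. Thus

$$\sum_{\mu\in R}|O_\mu(\sigma)|\le\#\sigma+o(N).\tag{16}$$

Call $\mu$ *heavy* for $\sigma$ if $|O_\mu(\sigma)|>N/\ln^2N$, and *light* otherwise. By (16), at most $2\ln^2N$ memories are heavy.

**(a)** The matrix $aNJ_{mn}$ is a sum of $p$ independent centred matrices of Frobenius norm at most 1. Its mean squared Frobenius norm is $(1+o(1))pa^2$. Apply (4) with $v\le\tilde a\sqrt p$ and $b\le C$ to obtain the first estimate.

For fixed unit vectors, its bilinear form has variance at most $p\tilde a^2$. Bernstein's inequality and a net give $\|aNJ_{mn}\|_{\rm op}\le C(\sqrt{p/S}+S)$ w.o.p., which is the second estimate.

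For a set $\mathcal A$ of modules, let $J^{\mathcal A}$ retain the blocks with $m\in\mathcal A$ and $n\notin\mathcal A$. Averaging over a uniformly random $\mathcal A$ gives

$$J=4E_{\mathcal A}J^{\mathcal A}.\tag{17}$$

Fix $\mathcal A$ and condition on the memories outside it. Then $(J^{\mathcal A})^\top J^{\mathcal A}=\sum_{m\in\mathcal A}Q_m$, where the Gram matrices $Q_m$ of the block rows are independent and positive semidefinite. By the second estimate and (15), w.o.p.

$$\|Q_m\|_{\rm op}\le L_0,\qquad\Big\|\sum_mEQ_m\Big\|_{\rm op}\le L_0,\qquad L_0=CS/\ln N.$$

Replace $Q_m$ by zero when its bound fails. The matrix Chernoff inequality [21, Theorem 5.1.1] bounds the expected norm of the resulting sum by $L_0(e^t-1+\ln(NS))/t$, for every $t>0$. Take $t=\ln\ln N$. The exceptional events are negligible, since all entries are polynomially bounded. So

$$E\|J^{\mathcal A}\|_{\rm op}^2\le CS/\ln\ln N.$$

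Equation (17) and Markov's inequality give $\|J\|_{\rm op}=o(\sqrt S)$.

**(b)** Choose a largest coordinate in each module of $\mathcal M$ and separate the signs. It then suffices to bound $\big|\sum_{m:\sigma'_m\ne0}H_m^{\sigma_m'}(\sigma)\big|$ for $\#\sigma,\#\sigma'\le\varepsilon N$. By (17), at the cost of a factor 4, we may assume that $\sigma$ and $\sigma'$ have disjoint supports. The sum is then

$$(aN)^{-1}\sum_\mu O_\mu(\sigma)O_\mu(\sigma').$$

By (16), the memories that are heavy for $\sigma$ contribute at most $C\varepsilon^2N$.

For the light ones, condition on the memories on the support of $\sigma$. The terms $v_m^{\mu,\sigma_m'}O_\mu(\sigma)$ are independent, centred and bounded by $N/\ln^2N$. By (15), their total variance is at most $C\varepsilon^2N^3/\ln N$. By Bernstein's inequality, their sum exceeds $C'\varepsilon^{3/2}N^2$ in absolute value with probability at most $N^{-2\varepsilon N}$, where $C'$ does not depend on $\varepsilon$. There are at most $(2^NS^{\varepsilon N})^2=N^{(1+o(1))\varepsilon N}$ pairs $(\sigma,\sigma')$, so a union bound proves (b).

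**(c)** Fix $\sigma$ and condition on all the indicators $I_m^\mu=1\{\xi_m^\mu=\sigma_m\ne0\}$. They determine every $O_{\mu m}$ and leave the $v_m^\mu$ independent. By (13), the fields of different modules are conditionally independent.

If $\sigma_m\neq0$, the coordinate $H_m^{\sigma_m}$ is determined, and each other coordinate has conditional mean $-\tilde aH_m^{\sigma_m}/(1-\tilde a)$. If $\sigma_m=0$, all conditional means vanish. Call $m$ *regular* if $\sigma_m=0$, or if

$$|H_m^{\sigma_m}|\le\ln N\qquad\text{and}\qquad\sum_\mu I_m^\mu O_{\mu m}^2\le\frac{pN}{S\ln N}.$$

Separating heavy and light memories and using (15),

$$\sum_m\sum_\mu I_m^\mu O_{\mu m}^2\le\sum_\mu n_\mu(|O_\mu|+1)^2\le\frac{CpN^2}{S\ln^2N}+CN^3\ln^2N.$$

Together with (b) for $\varepsilon=1$, this shows that all but $O(N/\ln N)$ modules are regular.

For a regular module, the conditional mean of $H_m$ has norm at most $2\ln N$. Let $Y$ be the deviation of $H_m$ from that mean. By (15),

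$$E|Y|^2\sim\frac{S\tilde a}{a^2N^2}\sum_\mu(1-I_m^\mu)O_{\mu m}^2\sim\frac{q\alpha S}{s^2\ell^2}.$$

Expanding fourth moments, and again separating heavy and light memories,

$$E|Y|_4^4\le\frac{CS}{\ell^4}+C\sum_\mu\Big(\frac{O_{\mu m}}N\Big)^4\le\frac{CS}{\ell^4}.$$

For both norms, (4) applies with $v,b\le C$. So each regular module satisfies (c) w.o.p., independently of the others. The counting argument makes the conclusion simultaneous in $\sigma$. ∎
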